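# Singular learning theory at low temperature

Claude

*Autonomous unpublished manuscript*

In this paper we determine the leading term of the stochastic complexity at every temperature, together with the corresponding generalization and training errors. The models need not be analytic, and their parameter sets need not be compact.

Our starting point is Chapter 6 of Watanabe's book [20]. For analytic models on compact parameter sets, it shows that the coefficient $\lambda$ of $\log n$ in the stochastic complexity does not depend on the inverse temperature $\beta$, and that all errors are $O(1/n)$. Its Remarks 6.1(6) and 6.16(2) leave other models open and conjecture that maximum likelihood generalizes very badly in them. Remark 6.17 locates a phase transition at $\beta=\infty$. The difficulty is that a ReLU network, or a sigmoid network with unbounded inner weights, can fit the noise in polynomially many nearly independent ways. There is then no tight limiting Gaussian process.

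Firstly, for all models definable by exponential and restricted analytic functions, subject to moment and prior mass conditions, we prove that the normalized stochastic complexity satisfies
$$F_n^0=\lambda(\beta)\log n+o_p(\log n),\qquad \lambda(\beta)=\min_{(a,\alpha,\delta)\in\Sigma}\{a+\alpha-\beta(\alpha-\delta)\}.$$
The set $\Sigma$ is defined by prior masses and Kullback–Leibler divergences, and does not depend on $\beta$. One has $\lambda(\beta)=\lambda$ for $\beta\le1$, but not in general for $\beta>1$.

Secondly, under a third moment condition, we show that Watanabe's equations of states persist in the cold phase. The singular fluctuation is replaced by $-\lambda'(\beta)\log n$. For example, wherever $\lambda'(\beta)$ exists, the Bayes generalization error is
$$E[B_{\rm g}]=-\Big(1-\frac1\beta\Big)\lambda'(\beta)\,\frac{\log n}{n}+o\Big(\frac{\log n}{n}\Big).$$

Thirdly, maximum likelihood has an exact overfitting coefficient $\kappa$, also given by a variational formula:
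$$E[R_{\rm t}]=-(\kappa+o(1))\frac{\log n}{n},\qquad E[R_{\rm g}]=(\kappa+o(1))\frac{\log n}{n}.$$
The second equality uses the third moment condition. Without it, $E[R_{\rm g}]$ still has exact order $(\log n)/n$ whenever $\kappa>0$.

Lastly, we evaluate the formulas for a one-input ReLU network with $H$ hidden units that learns the zero function:
$$\kappa=\tfrac13\lfloor H/3\rfloor,\qquad \lambda(\beta)=-\kappa\max\{0,\beta-5\}.$$

Among earlier results, Fukumizu [13] and Hagiwara and Fukumizu [14] established overfitting of order $\log n$ in redundant networks. Exact constants are known for particular scan and sequence matching problems [1, 7]. Recent PAC-Bayes work [19] bounds the risk of Gibbs posteriors by the real log canonical threshold. I know of no published theorem giving the existence of $\lambda(\beta)$ for $\beta>1$, or of $\kappa$, in a general class of non-analytic models. The formula belongs to the family of random energy models of Derrida [8] and Bolthausen and Kistler [2]. In those models the independent components of the energy are given in advance, whereas here they have to be found. Other borrowed ideas are credited where they are used.

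## 1 Definable models

*Definable* means definable with real parameters in $\mathbb R_{\rm an,exp}$, the real field with the exponential function and the restrictions of analytic functions to compact cubes. This structure is o-minimal [11]. We use cell decomposition, definable choice, and the fact that a definable subset of $\mathbb R$ which is unbounded above contains a half-line [10].

Let $X_1,X_2,\ldots$ be independent with density $q$. Let $p_w=p(\cdot|w)$, $w\in W\subset\mathbb R^d$, be probability densities that are positive exactly where $q$ is, and let $\varphi$ be a prior density. We write $E_X$ for expectation under $q$, $\|\cdot\|$ for the norm of $L^2(q)$, and
$$L=\log n,\qquad f_w=\log\frac q{p_w},\qquad K(w)=E_X[f_w],\qquad K_n(w)=\frac1n\sum_{i=1}^nf_w(X_i).$$

**Definition 1.1 (Fundamental conditions)**

(I) $W$, $q(x)$, $p(x|w)$ and $\varphi(w)$ are definable.

(II) Put $M=\sup_w|f_w|$. For every $t>0$ there is $C_t$ such that
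$$E_X[e^{tM}]<\infty,\qquad E_X[f_w^2e^{t|f_w|}]\le C_tK(w)\quad(w\in W).$$
Moreover $\varphi(K\le t)\ge t^c$ for some $c>0$ and all small $t$.

(III) $E_X[|f_w|^3]=o(K(w))$ as $K(w)\to0$.

Conditions (I) and (II) are assumed throughout. Condition (III) is assumed only where stated.

**Remark 1.1** (1) Condition (I) allows networks of any fixed size with ReLU, threshold, sigmoid, tanh or softmax units, and Gaussian noise, inputs and priors. Finite labels are encoded by unit intervals.

(2) The moment bounds in (II) hold if $f$ is bounded. They also hold for regression with standard Gaussian noise $e$ and uniformly bounded regression functions. Indeed, if $g$ is the deviation from the true function, then $f=g^2/2-eg$ and $K=\|g\|^2/2$. Thus a tanh network may have unbounded inner weights, but unbounded outputs are not covered. In this regression setting (III) holds if $W$ and the input support are compact and $g$ is jointly continuous, since then $K\to0$ forces $\sup|g|\to0$.

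(3) A definable family of functions $\{h(\cdot,z)\}$ is a VC-subgraph class [10, Chapter 5]. Hence any subfamily with envelope $F$ is covered by $k(\eta)$ balls of radius $\eta\|F\|$ centred in the subfamily, where $k(\eta)$ depends only on $\eta$ and the whole family [18, Theorem 2.6.7].

(4) All classes below are Borel parametrized. Their suprema are therefore universally measurable, and near-maximizers can be selected measurably.

The next theorem takes the place of resolution of singularities.

**Theorem 1.1 (Approximate integration)** *Let $u(t,x)$ be a definable function with values in $[0,\infty]$, and let $\eta>0$. There is a definable function $U$ such that, for all $t$,*
$$\int u(t,x)\,dx\le U(t)\le(1+\eta)\int u(t,x)\,dx .$$

**Remark 1.2** For subanalytic integrands the integral itself is definable [6]. The proof below is a version with parameters of Rosenlicht's asymptotic integration in Hardy fields of finite rank [17]. It uses two published facts.

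(a) A definable function is given piecewise by terms built from arithmetic operations, restricted analytic functions, $\exp$ and $\log$ [11].

(b) (Wilkie inequality [9].) Let $\mathbb M\subset\mathbb F$ be elementary extensions of $\mathbb R_{\rm an}$, the structure without $\exp$. Suppose $\mathbb F$ is the definable closure of $\mathbb M$ and $k$ further elements. For the valuation whose ring consists of the finite elements, the value group of $\mathbb F$ has rational rank at most $k$ over that of $\mathbb M$.

*Proof of Theorem 1.1* By Fubini's theorem we may take $x\in\mathbb R$. The set where $u=\infty$ contributes $0$ or $\infty$ according as it is finite or contains an interval. So we restrict to the set where $0<u<\infty$.

Say that a definable $F(t,x)$ *works* at a point if $|\partial_xF/u-1|\le\eta$ there. It suffices to find finitely many $F$ such that, for each $t$, one of them works at each $x$ outside a finite set. Cell decomposition then gives boundedly many intervals with definable endpoints, on each of which one $F$ is $C^1$ and works. The sum of the increments gives $U$, after rescaling and adjusting $\eta$.

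Suppose that no finite list exists. By logical compactness, an elementary extension contains a point $(t,x)$ at which no $F$ works, with $x$ outside the definable closure $\mathbb M$ of $\mathbb R\cup\{t\}$. Every $\mathbb M$-definable property of $x$ holds on an interval around $x$ with endpoints in $\mathbb M\cup\{\pm\infty\}$. We identify $\mathbb M$-definable functions with their values at $x$, and differentiate them with respect to $x$.

Call $y$ *wide* if $y-c$ is infinite for every $c\in\mathbb M$. If $y$ is wide and $|y'|\le C|z'|$ for a real $C$, then $z$ is wide. Otherwise, on an interval as above, $z$ would be monotone with finite oscillation, so $y$ would be at finite distance from its value at a point of $\mathbb M$.

Put $y_0=x$, $g_0=u$, and recursively
$$y_{j+1}=\log|g_j|,\qquad g_{j+1}=u/y_{j+1}'=ug_j/g_j',$$
so that $u=g_jy_j'$. Each $y_{j+1}$ is wide, which also shows that the recursion continues. For otherwise $g_j/c-1$ is infinitesimal for some $c\in\mathbb M$, and $cy_j$ works.

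Now consider $\rho=y_{j+2}'/y_{j+1}'=g_{j+1}'/u$. If $\rho$ is finite with standard part $s\ne0$, then $g_{j+1}/s$ works. Suppose $\rho$ is infinite, and put $v=u/g_j'$. Differentiating $g_{j+1}=g_jv$ gives $v'/y_j'=\rho-1$. So on an interval around $x$, $v$ is monotone and nonzero, and $|y_j'|\le\eta|v'|$. At the end toward which $|v|$ decreases, $y_j$ has a limit $c\in\mathbb M$, and $|y_j-c|\le\eta|v|$. The function $(y_j-c)g_j$ has derivative $u\{1+(y_j-c)/v\}$, so it works.

Hence $y_{j+2}'/y_{j+1}'$ is infinitesimal for every $j$. Every nontrivial integer combination of $y_1,y_2,\ldots$ is therefore wide. This means that the valuations of $g_0,g_1,\ldots$ are rationally independent over the value group of $\mathbb M$.

On the other hand, each $g_j$ is a rational function of $u,u',u'',\ldots$. By (a) and the chain rule, all these derivatives lie in the $\mathbb R_{\rm an}$-definable closure of $\mathbb M$ and the finitely many subterms of a term for $u$. This contradicts (b). □

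Applying Theorem 1.1 to $K$ and then to the prior mass of its sublevel sets shows that
$$\lambda=\lim_{t\to0}\frac{\log\varphi(K\le t)}{\log t}$$
exists. In the analytic case it is the learning coefficient of [20].

For real $s$ and $A>0$, define
$$\ell_s(w)=-n\{K_n(w)+sK(w)\},\qquad \Lambda_n(s)=\sup_w\ell_s(w),$$
$$Z_n(\beta,s)=\int e^{\beta\ell_s(w)}\varphi(w)\,dw,\qquad W_n(A)=\{w:nK(w)\le AL\}.$$
The normalized stochastic complexity is $F_n^0=-\log Z_n(\beta,0)$. We write $Z_n^A$ for the integral restricted to $W_n(A)$, and $E_w$ for expectation under the posterior density $e^{\beta\ell_0}\varphi/Z_n(\beta,0)$.

**Theorem 1.2 (Reference prior)** *There are a definable probability density $\varphi_0(u)$, a definable map $u\mapsto\omega(u)\in W$, and a constant $c_0$ with the following properties.*

*(1) The model $p_{\omega(u)}$ with prior $\varphi_0$ satisfies (I) and (II). It satisfies (III) if the original model does.*

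*(2) For $t>0$, real $s$ and large $n$, there is a random variable $\zeta>0$ with $E[\zeta]\le2$ such that*
$$0\le\Lambda_n(s)-\frac1t\log\int e^{t\ell_s(\omega(u))}\varphi_0(u)\,du\le\frac{c_0L+\log\zeta}{t}.\tag{1.1}$$

*Proof of Theorem 1.2* Say that $z=(x,y)$ *crosses* a subset of $W$ if the truth value of $y<f_w(x)$ is not constant on it. O-minimal structures are distal, so [4, Theorem 21] gives an integer $k$ and a definable family of cells $\mathcal C(z_1,\ldots,z_k)\subset W$ with this property: for every finite set $S$ of at least two points and every $w$, some cell with $z_1,\ldots,z_k\in S$ contains $w$ and is crossed by no point of $S$. We combine it with the sampling argument of Clarkson and Shor [5].

Let $\mu$ have density $q(x)e^{-|y|}/2$. Let $u=(z_1,\ldots,z_k,\iota)$ consist of $k$ independent draws from $\mu$ and a uniformly chosen map $\iota$ of $\{1,\ldots,k\}$ to itself. This defines $\varphi_0$. Choose $\omega(u)$ definably in $\mathcal C_u=\mathcal C(z_{\iota(1)},\ldots,z_{\iota(k)})$, using a fixed point of $W$ if this cell is empty.

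Call a cell *thin* if its crossing points have $\mu$-measure at most $n^{-3}$. Draw $m=n^4$ points from $\mu$. The probability that some $k$ of them define a cell which is neither thin nor crossed by any of the points is at most $m^k(1-n^{-3})^{m-k}<1/2$. A union bound over tuples therefore gives, for every $w$,
$$\varphi_0(u:\ \mathcal C_u\text{ is thin and contains }w)\ge(2k^km^k)^{-1}.\tag{1.2}$$

Let $\Delta_u(x)\le2M(x)$ be the oscillation of $f_w(x)$ over $\mathcal C_u$. For a thin cell, $E_X[\Delta_ue^{-M}]\le2n^{-3}$. By the Cauchy–Schwarz inequality and (II), $E_X[e^{t\Delta_u}-1]=O(n^{-3/2})$. Applying (1.2) to a point with $K(w)\le1/n$ now gives the prior mass bound for $\varphi_0$. The other assertions of (1) are inherited.

If $w\in\mathcal C_u$, then $\ell_s(w)\le\ell_s(\omega(u))+R_u$, where $R_u=\sum_i\Delta_u(X_i)+|s|nE_X[\Delta_u]$. Multiply by $t/2$, exponentiate, integrate over the set in (1.2), and apply the Cauchy–Schwarz inequality. This proves (1.1) with $c_0=8k+1$ and $\zeta=\int_{\rm thin}e^{tR_u}\varphi_0(u)\,du$. □

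**Corollary 1.1 (Localization)** *Fix $\beta>0$ and $|s|\le1/4$. For all sufficiently large $A$,*
$$E|\log Z_n(\beta,s)-\log Z_n^A(\beta,s)|=O(1).$$
*Moreover $E|F_n^0|=O(L)$, $E[\Lambda_n(-1/2)]\le CL$ and $E\,E_w[(nK)^2]=O(L^2)$.*

*Proof of Corollary 1.1* Put $\Xi=\Lambda_n(-1/2)$. By (II), $E[e^{t\ell_{-1/2}(w)}]\le1$ for a small fixed $t$. Then (1.1) gives $E[e^{t\Xi/2}]\le2n^{c_0/2}$, so $(\Xi-CL)_+$ has bounded moments.

Since $\ell_s\le\Xi-nK/4$, we have $Z_n\le e^{\beta\Xi}$ and $Z_n-Z_n^A\le e^{\beta\Xi-\beta AL/4}$. Jensen's inequality on $\{K\le1/n\}$ gives $\log Z_n^A\ge-cL-\zeta'$ with $E[\zeta'^2]=O(1)$. These bounds prove all assertions but the last. For that one, take $s=0$ and apply Jensen's inequality with the concave function $\log^2(e+\cdot)$ to $E_w[e^{\beta nK/2}]\le e^{\beta\Xi}/Z_n$. □

## 2 Stochastic complexity

We state the main theorem first, then prepare three lemmas, and then give its proof.

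### 2.1 The spectrum of a model

For a positive integrable function $r$, not necessarily normalized, put
$$D(r\|p)=\int\{r\log(r/p)-r+p\}\,dx.$$

**Definition 2.1 (State and overlap)** A *state of size $A$* is a pair $v=(w,h)$, where $w\in W_n(A)$ and $h$ is a function with $|h|\le A|f_w|$ pointwise. Its *apparent density* is $r_v=e^hq$. The *overlap* of two states is
$$Q(v,v')=nD\big({\rm med}(q,r_v,r_{v'})\,\big\|\,q\big),$$
where med is the pointwise median.

**Definition 2.2 (Spectrum)** A triple $(a,\alpha,\delta)$ belongs to $\Sigma$ if there is $A$ with the following property. For every $\epsilon>0$ there are a definable family $\mathcal H$ and, for all large $n$, a probability measure $\pi$ on states of size $A$ with $h\in\mathcal H$, such that:

(i) the $w$-marginal of $\pi$ is at most $n^{a+\epsilon}\varphi$;

(ii) $|nD(r_v\|q)-\alpha L|\le\epsilon L$ and $|nD(r_v\|p_w)-\delta L|\le\epsilon L$ for $\pi$-almost all $v$;

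(iii) $\iint e^{Q(v,v')}\,d\pi(v)\,d\pi(v')\le n^\epsilon$.

The set of pairs $(\alpha,\delta)$ obtained by omitting (i) is denoted by $\Sigma_\infty$.

**Main Theorem 2.1 (Stochastic complexity at all temperatures)** *For every $\beta>0$, the ratio $F_n^0/\log n$ converges in $L^1$ to*
$$\lambda(\beta)=\min_{(a,\alpha,\delta)\in\Sigma}\{a+\alpha-\beta(\alpha-\delta)\}.\tag{2.1}$$
*The function $\lambda(\beta)$ is finite, concave and nonincreasing, and it equals $\lambda$ for $\beta\le1$.*

**Remark 2.1** (1) The formula can be read as follows. The sample imitates a given apparent density with probability about $n^{-\alpha}$. Condition (iii) says that there are enough candidates, with little enough in common, for some of them to be imitated. The successful parameters have prior mass about $n^{-a-\alpha}$ and likelihood ratio about $n^{\alpha-\delta}$.

(2) It follows from (2.1) that $\lambda(\beta)=\lambda$ exactly when
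$$\beta\le\beta_c=\inf\Big\{\frac{a+\alpha-\lambda}{\alpha-\delta}:(a,\alpha,\delta)\in\Sigma,\ \alpha>\delta\Big\}.$$
The new content of the theorem lies in the range $\beta>1$. Under the assumptions of [20] one has $\beta_c=\infty$, and the expansion there is finer than ours. We make no claim about terms smaller than $\log n$.

(3) Condition (iii) is a capacity condition, as in Lyons' work on percolation [16]. Its uniform version (2.9) below is analogous to the spread condition in [12].

### 2.2 Basic lemmas

In this section $C$ may depend on the model, $A$ and $\beta$. It never depends on $\mathcal H$, $\epsilon$ or $\eta$, although the threshold for "large $n$" may.

Put $I(h)=E_X[he^h-e^h+1]$ and $h\wedge h'={\rm med}(0,h,h')$. Then $D(r_v\|q)=I(h)$ and $Q(v,v')=nI(h\wedge h')$. By (II), the quantities $nD(r_v\|q)$, $nD(r_v\|p_w)$ and $Q$ lie in $[0,CL]$. The mean value theorem and the Cauchy–Schwarz inequality give
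$$|Q(v,v')-Q(\tilde v,v')|\le C\sqrt{nL}\,\|h-\tilde h\|.\tag{2.2}$$
For fixed $w$, the same bound holds for the changes of $nD(r_v\|q)$ and $nD(r_v\|p_w)$.

Let $N$ be a Poisson process of intensity $nq$, and let $N(g)$ be the sum of $g$ over its points. Put
$$\mathcal L(h)=N(h)-nE_X[e^h-1],\qquad \bar N_h(g)=N(g)-nE_X[ge^h].$$
The density of the Poisson law of intensity $ne^hq$ is $e^{\mathcal L(h)}$, and $\bar N_h$ is centred under that law. With
$$G(v)=(\beta-1)nD(r_v\|q)-\beta nD(r_v\|p_w),$$
direct substitution gives, for every measurable set $B$,
$$-\beta N(f_w)=\mathcal L(h)+G(v)+\bar N_h(-\beta f_w-h),\tag{2.3}$$
$$\mathcal L(h1_B)=nI(h1_B)+\bar N_h(h1_B).\tag{2.4}$$

**Lemma 2.1** *Let $\psi$ be a finite nonzero measure on $W_n(A)$, and put $T_m=\log\int\exp(-\beta\sum_{i\le m}f_w(X_i))\,d\psi$. If $m=n$, or if $m$ is an independent Poisson variable of mean $n$, then*
$$E[\exp\{t(T_m-E[T_n])\}]\le Ce^{Ct^2L}\qquad(|t|\le1).$$

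*Proof of Lemma 2.1* Adding a point $x$ changes $T$ by $d(x)=\log\langle e^{-\beta f_w(x)}\rangle$, where $\langle\cdot\rangle$ is a probability average on $W_n(A)$ determined by the other points. Jensen's inequality and (II) give $|E_X[d]|\le CL/n$. Also $|d|\le\log\langle e^{\beta|f_w|}\rangle$, and $y\log^2y$ is convex on $[1,\infty)$, so $E_X[d^2e^{|d|}]\le CL/n$.

For fixed $m$, each Doob martingale difference of $T_m$ therefore has conditional moment generating function at most $e^{Ct^2L/n}$. Moreover $|E[T_m]-E[T_n]|\le C|m-n|L/n$. Averaging over $m$ proves the lemma. □

The next lemma says that, once $w$ is fixed, optimizing over $h$ gains almost nothing.

**Lemma 2.2** *Fix a definable family $\mathcal G$. Uniformly in $w\in W_n(A)$ and in states $(w,h)$ of size $A$, with suprema over $g\in\mathcal G$ satisfying $|g|\le A|f_w|$,*
$$E\Big[e^{\mathcal L(h)}\sup_g|\bar N_h(g)|\Big]=O(\sqrt L),\qquad E\Big[\sup_ge^{\mathcal L(g)}\Big]\le n^{o(1)}.$$

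*Proof of Lemma 2.2* Consider a Poisson process of finite intensity $\mu$ and a VC-subgraph class with envelope $F$. Put $S=\sup_g|N(g)-\int g\,d\mu|$. Then
$$E[S]\le C'\|F\|_{L^2(\mu)},\qquad \log E[e^S]\le C_B\Big(E[S']+\sup_g\int g^2d\mu\Big)\ \text{ if }F\le B,\tag{2.5}$$
where $C'$ depends on the VC index and $E[S']$ stands for the upper bound $C'\|F\|_{L^2(\mu)}$. For $m$ independent points these are the maximal inequality [18, Theorem 2.14.1] and Bousquet's inequality [3]. Apply them to points with law $\mu/m$, putting the remaining mass at an extra point where all functions vanish. As $m\to\infty$ the point process converges in total variation to the Poisson process, which proves (2.5).

The first assertion follows by taking $\mu=ne^hq$ and $F=A|f_w|$.

For the second, split the sample space into $\{F>B\}$ and $\{F\le B\}$. The two parts of the process are independent, and $\mathcal L$ is additive over them. On the first part $\mathcal L(g)\le N(F1_{F>B})+nq(F>B)$, so this part contributes a factor at most
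$$\exp(nE_X[e^F1_{F>B}])\le\exp(CL/B^2).$$

On the second part take a net $g_1,\ldots,g_k$ of radius $\eta\|F\|$. By concavity, $\mathcal L(g)\le\mathcal L(g_i)+\bar N_{g_i}(g-g_i)$. Apply (2.5) with intensity $ne^{g_i}q$ to each ball. This part contributes at most $k\exp\{C_B'\eta^2L+O(\sqrt L)\}$. Let $n\to\infty$, then $\eta\to0$, then $B\to\infty$. □

**Lemma 2.3** *If $\pi$ satisfies (ii) and (iii) with $\epsilon<1$, then for large $n$*
$$E\Big[\log\int e^{-\beta nK_n(w)}d\pi\Big]\ge\{(\beta-1)\alpha-\beta\delta-C\sqrt\epsilon\}L.$$

*Proof of Lemma 2.3* Let $\Omega_v$ be the event that $\bar N_h(-\beta f_w-h)\ge-\epsilon L$, and that $\bar N_h(h1_B)\le\epsilon L$ for all sets
$$B=\{hh'>0,\ |h|\le|h'|\}\quad\text{and}\quad B=\{hh'>0,\ |h|<|h'|\},\qquad h'\in\mathcal H.$$
Put $\Upsilon=\int e^{\mathcal L(h)}1_{\Omega_v}d\pi(v)$. By Lemma 2.2, with $A$ enlarged to $A+\beta$, we have $E[\Upsilon]\ge1/2$ for large $n$.

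For two states put $B=\{hh'>0,|h|\le|h'|\}$ and $B'=\{hh'>0,|h'|<|h|\}$. Then $h\wedge h'=h1_B+h'1_{B'}$. The functions $g=h1_{B^c}$ and $g'=h'1_{B'^c}$ satisfy $gg'\le0$. On $\Omega_v\cap\Omega_{v'}$, (2.4) gives
$$\mathcal L(h)+\mathcal L(h')\le Q(v,v')+2\epsilon L+\mathcal L(g)+\mathcal L(g').$$
Furthermore,
$$E[e^{\mathcal L(g)+\mathcal L(g')}]=\exp\{nE_X[(e^g-1)(e^{g'}-1)]\}\le1.$$
Hence $E[\Upsilon^2]\le n^{3\epsilon}$, and the Paley–Zygmund inequality gives $P(\Upsilon\ge1/4)\ge n^{-3\epsilon}/16$. On this event, (2.3) and (ii) imply
$$\log\int e^{-\beta N(f_w)}d\pi\ge\{(\beta-1)\alpha-\beta\delta-C\epsilon\}L.$$
Comparing this probability with the tail bound of Lemma 2.1 at $t=\sqrt\epsilon$ proves the lemma. □

### 2.3 Proof of the theorem

*Proof of Main Theorem 2.1* By Lemma 2.3 and (i), every point of $\Sigma$ satisfies
$$\limsup E[F_n^0]/L\le a+\alpha-\beta(\alpha-\delta).\tag{2.6}$$
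Put $\lambda_*=\liminf E[F_n^0]/L$, which is finite by Corollary 1.1. We shall find a point of $\Sigma$ at which the right side of (2.6) equals $\lambda_*$.

Fix $A\ge\beta$ as in Corollary 1.1, and a small $\eta>0$. In Steps 1 and 2, $n$ runs through a subsequence realizing $\lambda_*$. Put $Z(\beta)=\int_{W_n(A)}e^{-\beta N(f_w)}\varphi(w)\,dw$. Draw the Poisson sample, and then draw $w$ from the corresponding posterior on $W_n(A)$. Probabilities and expectations refer to this joint law.

*Step 1. Choice of an apparent density.* We use an energy increment, as in the proof of Szemerédi's regularity lemma. Put $\mathcal H_0(w)=\{0\}$ and $\mathcal H_j=\bigcup_w\mathcal H_j(w)$. Let $\mathcal H_{j+1}(w)$ consist of the functions $h+tg$, where $h\in\mathcal H_j(w)$, $0\le t\le1$, and
$$g=-\beta f_w-h\quad\text{or}\quad g=-(h\wedge h'),\quad h'\in\mathcal H_j.\tag{2.7}$$
These are increasing definable families. Every member of $\mathcal H_j(w)$ lies pointwise between $0$ and $-\beta f_w$.

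Put $Y_j(w)=\sup\{\mathcal L(h):h\in\mathcal H_j(w)\}\ge0$. By Jensen's inequality, the relative entropy of the posterior with respect to $\varphi$ is at most $\log Z(2\beta)-2\log Z(\beta)$. Its expectation is at most $CL$, by (II) and Lemma 2.1. The entropy inequality and Lemma 2.2 give, for each fixed $J$ and large $n$,
$$E[Y_J(w)]\le CL+\log\int_{W_n(A)}E[e^{Y_J(w')}]\varphi(w')\,dw'\le(C+1)L.$$
The constant does not depend on $J$. Take $J\ge(C+1)/\eta^2$. Then some $j<J$ satisfies $E[Y_{j+1}(w)-Y_j(w)]\le\eta^2L$.

Select $h\in\mathcal H_j(w)$ with $\mathcal L(h)\ge Y_j(w)-1$, and put $v=(w,h)$. By Markov's inequality and Lemma 2.1, with probability at least $1/2$,
$$Y_{j+1}(w)\le\mathcal L(h)+5\eta^2L\quad\text{and}\quad\log Z(\beta)\ge-(\lambda_*+\eta)L.$$
Divide $[0,C]^2$ into squares of side $\eta$. On a subevent $\Gamma$ of probability at least $\eta^2/C$, the pair $(nD(r_v\|q),nD(r_v\|p_w))/L$ lies in one square. Let $(\alpha,\delta)$ be its centre. After passing to a further subsequence, $j,\alpha,\delta$ do not depend on $n$. Put
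$$a=\lambda_*+(\beta-1)\alpha-\beta\delta,$$
and let $\pi^*$ be the law of $v$ given $\Gamma$.

*Step 2. Properties of $\pi^*$.* For $g$ in (2.7), Taylor's formula and (II) give
$$\mathcal L(h+\eta g)-\mathcal L(h)\ge\eta\bar N_h(g)-C\eta^2L.$$
Thus on $\Gamma$ we have $\bar N_h(g)\le C\eta L$ for all such $g$ simultaneously.

Take the first $g$ in (2.7). By (2.3), on $\Gamma$,
$$e^{-\beta N(f_w)}/Z(\beta)\le n^{a+C\eta}e^{Y_j(w)}.$$
Taking expectations at fixed $w$ and using Lemma 2.2, we find that
$$\text{the $w$-marginal of $\pi^*$ is at most }n^{a+C\eta}\varphi.\tag{2.8}$$

Take the second $g$, and write $b=h\wedge h'$. Since $be^h\ge be^b$ pointwise, on $\Gamma$ we have $\mathcal L(b)\ge nI(b)-C\eta L$. Now fix any $v'=(w',h')$ with $w'\in W_n(2A)$ and $h'\in\mathcal H_j(w')$. All the functions $h\wedge h'$ have the deterministic envelope $\beta|f_{w'}|$. Therefore Lemma 2.2 gives
$$\int e^{Q(v,v')}d\pi^*(v)\le\frac{n^{C\eta}}{P(\Gamma)}E\Big[\sup_{h\in\mathcal H_j}e^{\mathcal L(h\wedge h')}\Big]\le n^{C\eta}.\tag{2.9}$$

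*Step 3. A definable set of states.* The measures $\pi^*$ exist only along a subsequence. We now replace them by measures that depend definably on a real variable $n$.

By Remark 1.1(3), Theorem 1.1 applied to the norms, and definable choice, there are definable selections $h_1(w),\ldots,h_k(w)\in\mathcal H_j(w)$ forming a net of radius $4\eta\|f_w\|$. Round $h$ to this net, so that $\pi^*$ lives on $W\times\{1,\ldots,k\}$. By (2.2), this only changes $C$ in the preceding bounds.

Theorem 1.1 also supplies the following objects, definable jointly with $n$.

- A set $\Theta_n\subset W\times\{1,\ldots,k\}$ which carries $\pi^*$ along the subsequence, and whose states have size $2A$ and satisfy (ii) with $\epsilon=C\eta$.
- A symmetric kernel $\mathcal K$ on $\Theta_n$ with $e^Q\le\mathcal K\le e^{(1+\eta)Q}\le n^C$.

Let $\mu$ be $n^{a+C\eta}\varphi$ times counting measure, restricted to $\Theta_n$. Along the subsequence,
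$$\pi^*\le\mu,\qquad\int\mathcal K(v,v')\,d\pi^*(v)\le n^{C\eta}\quad(v'\in\Theta_n).\tag{2.10}$$

*Step 4. From a subsequence to all $n$.* We grow a measure in a bounded number of rounds, in the manner of local algorithms for packing problems [15]. Fix an integer $R$ such that $n^{-R\eta}\int\mathcal K(v,v')\,d\mu(v')\le1$ for all $v$ and all large $n$. Start with $u_0=n^{-R\eta}$ and $S_0=\Theta_n$. Given $u_i$, put
$$P_i(v)=\int\mathcal K(v,v')u_i(v')\,d\mu(v'),$$
and choose a definable $U_i$ with $P_i\le U_i\le2P_i$. Let $S_{i+1}=\{v\in S_i:U_i(v)\le2\}$. Put $u_{i+1}=n^\eta u_i$ on $S_{i+1}$, and $u_{i+1}=u_i$ elsewhere. Finally let $\sigma=u_R\mu\le\mu$, with total mass $|\sigma|$.

Let $i(v)\le R$ be the last index with $v\in S_{i(v)}$. By construction $P_{i(v)}(v)\le2n^\eta$. If $i(v')\le i(v)$, then $u_R(v')=u_{i(v)}(v')$. By symmetry of $\mathcal K$,
$$\iint\mathcal K\,d\sigma\,d\sigma\le4n^\eta|\sigma|.\tag{2.11}$$

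On $S_R$ we have $\sigma=\mu$, and outside $S_R$ we have $P_R>1$. Along the subsequence, (2.10) therefore gives
$$1\le\pi^*(S_R)+\int P_R\,d\pi^*\le(1+n^{C\eta})|\sigma|.$$
By Theorem 1.1, $|\sigma|$ is within a factor of two of a definable function of $n$. The set of $n$ at which this function is at least $n^{-C\eta}/2$ is definable and unbounded, so it contains a half-line. After enlarging $C$, we obtain $|\sigma|\ge n^{-C\eta}$ for *all* large $n$. By (2.11), $\pi=\sigma/|\sigma|$ satisfies (i)–(iii) with $\epsilon=C\eta$.

*Step 5. Conclusion.* Let $\eta\to0$ along a sequence on which the bounded triples $(a,\alpha,\delta)$ converge. The limit belongs to $\Sigma$ and gives the value $\lambda_*$ in (2.6). Hence $E[F_n^0]/L$ converges to the minimum in (2.1). Corollary 1.1 and Lemma 2.1 give convergence in $L^1$.

Every point of $\Sigma$ has $\alpha,\delta\ge0$, and $a\ge\lambda$ by (i). Taking $h=0$ and conditioning the prior on $K\le1/n$ shows that $(\lambda,0,0)\in\Sigma$. Thus $\lambda(\beta)=\lambda$ for $\beta\le1$. A minimum of affine functions is concave, and a concave function which is initially constant is nonincreasing. □

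## 3 Bayes and Gibbs estimation

Following [20], the Bayes and Gibbs generalization and training errors are
$$B_{\rm g}=-E_X\log E_w[e^{-f_w(X)}],\qquad B_{\rm t}=-\frac1n\sum_{i=1}^n\log E_w[e^{-f_w(X_i)}],$$
$$G_{\rm g}=E_w[K(w)],\qquad G_{\rm t}=E_w[K_n(w)].$$
The functional variance is $V_n=\sum_i\{E_w[f_w(X_i)^2]-E_w[f_w(X_i)]^2\}$.

**Main Theorem 3.1 (Equations of states in the cold phase)** *Assume (III). Let $\beta$ be a point at which $\lambda(\cdot)$ is differentiable, which excludes at most countably many values, and put $\nu=-\lambda'(\beta)\ge0$. Then*
$$\frac n{\log n}\big(E[B_{\rm g}],E[B_{\rm t}],E[G_{\rm g}],E[G_{\rm t}]\big)\to\Big(\nu-\frac\nu\beta,\ -\nu-\frac\nu\beta,\ \nu,\ -\nu\Big),$$
*and $E[V_n]/\log n\to2\nu/\beta$.*

**Remark 3.1** In particular $E[B_{\rm g}]=E[B_{\rm t}]+\beta E[V_n]/n+o(L/n)$, so the widely applicable information criterion is unbiased at this scale. For $\beta>\beta_c$ we have $\nu>0$, and all four errors are of exact order $(\log n)/n$.

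The proof rests on a scaling relation.

**Lemma 3.1** *Assume (III). For rational $s$ with $|s|\le1/4$,*
$$-E[\log Z_n(\beta,s)]/L\to\lambda\big(\beta/(1+s)\big).$$

*Proof of Lemma 3.1* By (II), (III) and the Cauchy–Schwarz inequality, for all $t,\eta>0$,
$$E_X[|f_w|^3e^{t|f_w|}]\le\eta K(w)+C_{t,\eta}K(w)^2.\tag{3.1}$$
For any probability average $\langle\cdot\rangle$,
$$\Big|\frac{d^3}{dt^3}\log\langle e^{tY}\rangle\Big|\le8\langle|Y|^3e^{|tY|}\rangle\langle e^{|tY|}\rangle\le8\langle|Y|^3e^{2|tY|}\rangle.\tag{3.2}$$
The last step is Chebyshev's inequality for increasing functions of $|Y|$.

Put $c=1+s$, $\bar f_w=f_w-K(w)$ and $m=\lfloor c^2n\rfloor$. Up to a bounded term, the exponents of $Z_n(\beta,s)$ and $Z_m(\beta/c,0)$ are
$$-\beta\sum_{i\le n}\bar f_w(X_i)-\beta cnK(w)\quad\text{and}\quad-\frac\beta c\sum_{i\le m}\bar f_w(X_i)-\beta cnK(w).$$
By Corollary 1.1, both integrals may be restricted to one set $W_n(A)$.

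Write $c^2=k/l$ with integers $k,l$. As processes in $w$, a block of $l$ random terms of the first kind and a block of $k$ terms of the second kind both have mean zero and have the same covariance. Replace the blocks one at a time by independent blocks of the other kind, as in Lindeberg's method. By (3.1) and (3.2), each replacement changes the expected logarithm by $o(L/n)$. The boundedly many leftover terms cost $O(1)$. The total change is $o(L)$, and Main Theorem 2.1 completes the proof. □

*Proof of Main Theorem 3.1* The concave function $\beta\mapsto E[F_n^0]$ has derivative $nE[G_{\rm t}]$. The concave function $s\mapsto-E[\log Z_n(\beta,s)]$ has derivative $\beta nE[G_{\rm g}]$ at zero. Derivatives of concave functions converge wherever the limit is differentiable. Main Theorem 2.1 and Lemma 3.1 therefore give the two Gibbs limits.

For the others we use the functional cumulant method of [21]. With the posterior based on $n$ samples, put $\Psi(t)=E\,E_X\log E_w[e^{-tf_w(X)}]$. By (3.1), (3.2) and Corollary 1.1, $\Psi'''=o(L/n)$ uniformly on bounded intervals. Also $\Psi(0)=0$ and $\Psi'(0)=-E[G_{\rm g}]$.

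At sample size $n$, $E[B_{\rm g}]=-\Psi(1)$. At sample size $n+1$, exchangeability gives
$$E[G_{\rm t}]=-\Psi'(\beta),\qquad E[B_{\rm t}]=\Psi(\beta)-\Psi(\beta+1),\qquad E[V_{n+1}]=(n+1)\Psi''(\beta).$$
The first identity and the Gibbs limits show that $n\Psi''(0)/L\to2\nu/\beta$. Hence $n\Psi(t)/L\to-\nu t+\nu t^2/\beta$, together with two derivatives. Substitution gives the remaining limits. □

## 4 Maximum likelihood estimation

A maximizer of the likelihood need not exist. Let $\hat w$ be any estimator with $\ell_0(\hat w)\ge\Lambda_n(0)-1$, and put $R_{\rm t}=K_n(\hat w)$ and $R_{\rm g}=K(\hat w)$.

**Main Theorem 4.1 (Overfitting coefficient)** *The number*
$$\kappa=\sup_{(\alpha,\delta)\in\Sigma_\infty}(\alpha-\delta)$$
*is finite, and the following hold.*

*(1) $nR_{\rm t}/\log n\to-\kappa$ in $L^1$.*

*(2) If $\kappa>0$, then $nE[R_{\rm g}]/\log n$ is bounded away from zero and infinity for large $n$.*

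*(3) Under (III), $nE[R_{\rm g}]/\log n\to\kappa$.*

*Proof of Main Theorem 4.1* (1) Let $\lambda_0(t)$ be the coefficient (2.1) for the model and prior of Theorem 1.2. By (1.1),
$$\limsup_nE\big|\Lambda_n(0)/L+\lambda_0(t)/t\big|\le c_0/t.$$
So $\Lambda_n(0)/L$ converges in $L^1$ to the finite constant $\kappa_0=-\lim_{t\to\infty}\lambda_0(t)/t$.

By (2.1), $-\lambda_0(t)/t\le\alpha-\delta$ for some $(\alpha,\delta)\in\Sigma_\infty$, and hence $\kappa_0\le\kappa$. Conversely, Lemma 2.3 gives $t\kappa_0\ge(t-1)\alpha-t\delta$ for every $(\alpha,\delta)\in\Sigma_\infty$ and every $t>0$. Letting $t\to\infty$ yields $\kappa_0\ge\kappa$.

(2) For every real $s$, the definition of $\Lambda_n(s)$ gives
$$s\,nR_{\rm g}\ge\Lambda_n(0)-1-\Lambda_n(s).\tag{4.1}$$
Taking $s=-1/2$ and using Corollary 1.1 gives the upper bound. For the lower bound, take $t=3c_0/\kappa$ and $s=tC_t$. By (II), $E[e^{t\ell_s(w)}]\le1$. Thus (1.1) gives $E[\Lambda_n(s)]\le\kappa L/2$ for large $n$, and (4.1) applies.

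(3) Apply Lemma 3.1 to the reference prior, and let $t\to\infty$ in (1.1). This gives $E[\Lambda_n(s)]/L\to\kappa/(1+s)$ for small rational $s$. Take expectations in (4.1), and let $s\to0$ from both sides. □

## 5 A ReLU network

Let $x$ be uniform on $[0,1]$, and consider regression with standard Gaussian noise and
$$g(x,w)=\sum_{i=1}^Hu_i\max\{0,b_ix+c_i\}.$$
The prior is uniform on $[-1,1]^{3H}$, and the true function is zero. With positive prior probability all units vanish on $[0,1]$, so $\lambda=0$. Conditions (I)–(III) hold by Remark 1.1.

**Theorem 5.1** *Put $k=\lfloor H/3\rfloor$. Then*
$$\kappa=\frac k3,\qquad\lambda(\beta)=-\frac k3\max\{0,\beta-5\}.$$
*Consequently $nE[B_{\rm g}]/\log n$ tends to $0$ for $\beta<5$, and to $(1-1/\beta)k/3$ for $\beta>5$.*

*Proof of Theorem 5.1* We know that $(0,0,0)\in\Sigma$. By the main theorems it suffices to show that
$$(4k/3,\,k/3,\,0)\in\Sigma,\qquad\alpha\le k/3\ \text{ on }\Sigma_\infty,\qquad a\ge4\alpha\ \text{ on }\Sigma.$$
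Put $\theta=(L/n)^{1/3}$. A unit has knot $t=-c/b$ and slope jump $\sigma=u|b|$. For fixed $b$ we have $du\,dc=d\sigma\,dt$. So the prior density of $(\sigma,t)$ is bounded above. For units with $b\ge1/2$ it is also bounded below on $[-1/2,1/2]\times[0,1]$.

*Construction.* Fix $k$ disjoint closed intervals in $(0,1)$. In each we build a tent from three units with $b\ge1/2$. The remaining units vanish on $[0,1]$.

The first knot is uniform in the interval. The two gaps between knots are uniform in $[B\theta,2B\theta]$, where the constant $B$ is large enough to keep all slope jumps below $1/2$. The first slope ranges over an interval of length of order $1/L$ on which the exact tent has squared norm $2(L/3+O(1))/n$. The other two jumps range over the values for which the height at the third knot and the final slope are at most $\theta^{3/2}/L$ in absolute value. The volume of these choices is of order
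$$\theta^2\cdot L^{-1}\cdot(\theta^{1/2}/L)\cdot(\theta^{3/2}/L)=n^{-4/3+o(1)}.$$

Choose the $k$ tents independently and put $h=-f_w$, so that $r_v=p_w$. Then (i) and (ii) hold for $(4k/3,k/3,0)$. By (2.2), $Q$ changes by $O(1)$ if the tents are made exact. For exact tents, each of the $k$ positions contributes to $Q$ only if the two supports meet. This has probability $O(\theta)$, and the contribution is at most $L/3+O(1)$. The integral in (iii) is therefore $O((1+\theta n^{1/3})^k)=n^{o(1)}$.

*Types.* Let $w\in W_n(A)$, so that $\|g\|\le C\theta^{3/2}$. The knots divide $[0,1]$ into at most $H+1$ pieces. Subtract from $g$ the affine function that agrees with it on a longest piece. This affine function is uniformly $O(\theta^{3/2})$. Call the difference $\tilde g$. It is determined by the knots and slope jumps. We describe the part to the right of the longest piece; the left part is treated by reflection.

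Let the knots there be $t_1\le\cdots\le t_m$, and put $t_{m+1}=1$ and $d_i=t_{i+1}-t_i$. Let $z_i$ be the least nonnegative integer with $d_i\le2^{z_i}\theta$. Put $z_{m+1}=0$ and
$$e_i=\max\{z_{i-1},z_i\}\qquad(2\le i\le m+1).$$
The *type* of $w$ records which units have knots in $(0,1)$, their order, the position of the longest piece, and the $z_i$ on both sides. There are $L^{O(1)}$ types. We have $\tilde g(t_1)=0$ and
$$|\tilde g(t_i)|\le C\theta\,2^{-e_i/2}\qquad(2\le i\le m+1).\tag{5.1}$$
For $e_i>0$ this follows by integrating $\tilde g^2$ over the longer adjacent piece. For $e_i=0$ it follows from the uniform Lipschitz bound.

Split the sequence $e_2,\ldots,e_{m+1}$ into maximal nondecreasing runs. If $e_{i+1}>e_i$, then $i+1\le m$ and $e_{i+1}=z_{i+1}\le e_{i+2}$. So every nonconstant run has at least three terms and attains its maximum at least twice. Over both sides, let $k'$ be the number of nonconstant runs, $S$ the sum of their maxima, and $J=2^S$. There are at least $3k'$ knots, and
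$$k'\le k,\qquad J\le C\theta^{-k'},\qquad\sum e_i\ge2S.\tag{5.2}$$

*Prior mass of a type.* Fix the knots and the earlier jumps. By (5.1) at $t_{i+1}$, the jump at $t_i$ lies in an interval of length at most $C\min\{1,\theta2^{-e_{i+1}/2}/d_i\}$. The integral of this length over $d_i$ is at most $CL\theta2^{-e_{i+1}/2}$. Multiplying over both sides and using (5.2), we obtain
$$\varphi(\text{type})\le CL^H\theta^{3k'}J^{-1}\le CL^HJ^{-4}.\tag{5.3}$$

*Number of different states in a type.* Record the cell containing $t_i$ in a grid of mesh $2^{e_i}\theta$, for $i=m+1,\ldots,2$ in this order. Given the cell of $t_{i+1}$, there are at most $C2^{(e_{i+1}-e_i)_+}$ choices for that of $t_i$. So the type splits into at most $CJ$ groups. By (5.1), on the right part,
$$|\tilde g(x)|\le C\theta\sum_i2^{-e_i/2}\,1\{|x-t_i|\le2^{e_i}\theta\}.$$
Hence the functions $f_w$ in one group have a common envelope of norm $O(\theta^{3/2})=O(\sqrt{L/n})$.

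Let $\pi$ be as in Definition 2.2. Some type has $\pi$-mass $n^{-o(1)}$. By Remark 1.1(3), (2.2) and (ii), each group splits into a bounded number of subgroups within which $Q\ge(\alpha-2\epsilon)L$. The Cauchy–Schwarz inequality and (iii) then give
$$J\ge n^{\alpha-3\epsilon-o(1)}.$$
Together with (5.2), this yields $\alpha\le k/3$. If (i) also holds, then (5.3) gives $n^{-o(1)}\le n^{a+\epsilon}J^{-4}$. Letting $\epsilon\to0$ yields $a\ge4\alpha$. □

**Remark 5.1** For $H\ge3$ the learning coefficient of this network is zero, yet at $\beta=5$ its Gibbs generalization error jumps from $o((\log n)/n)$ to $(k/3+o(1))(\log n)/n$. For every $\beta>5$ it agrees to first order with the error of maximum likelihood. The passage from Bayes behaviour to maximum likelihood behaviour thus occurs at a finite temperature.

## References

[1] E. Arias-Castro, D. Donoho and X. Huo, Near-optimal detection of geometric objects by fast multiscale methods, *IEEE Trans. Inform. Theory* 51 (2005).

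[2] E. Bolthausen and N. Kistler, On a nonhierarchical version of the generalized random energy model, *Ann. Appl. Probab.* 16 (2006).

[3] O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, *C. R. Math. Acad. Sci. Paris* 334 (2002).

[4] A. Chernikov and P. Simon, Externally definable sets and dependent pairs II, *Trans. Amer. Math. Soc.* 367 (2015).

[5] K. Clarkson and P. Shor, Applications of random sampling in computational geometry II, *Discrete Comput. Geom.* 4 (1989).

[6] G. Comte, J.-M. Lion and J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, *Illinois J. Math.* 44 (2000).

[7] A. Dembo, S. Karlin and O. Zeitouni, Critical phenomena for sequence matching with scoring, *Ann. Probab.* 22 (1994).

[8] B. Derrida, Random-energy model: an exactly solvable model of disordered systems, *Phys. Rev. B* 24 (1981).

[9] L. van den Dries, T-convexity and tame extensions II, *J. Symbolic Logic* 62 (1997).

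[10] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[11] L. van den Dries, A. Macintyre and D. Marker, The elementary theory of restricted analytic fields with exponentiation, *Ann. of Math.* 140 (1994).

[12] K. Frankston, J. Kahn, B. Narayanan and J. Park, Thresholds versus fractional expectation-thresholds, *Ann. of Math.* 194 (2021).

[13] K. Fukumizu, Likelihood ratio of unidentifiable models and multilayer neural networks, *Ann. Statist.* 31 (2003).

[14] K. Hagiwara and K. Fukumizu, Relation between weight size and degree of over-fitting in neural network regression, *Neural Networks* 21 (2008).

[15] F. Kuhn, T. Moscibroda and R. Wattenhofer, The price of being near-sighted, *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2006.

[16] R. Lyons, Random walks, capacity and percolation on trees, *Ann. Probab.* 20 (1992).

[17] M. Rosenlicht, The rank of a Hardy field, *Trans. Amer. Math. Soc.* 280 (1983).

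[18] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[19] C. Wang and Y. Yang, PAC-Bayes bounds for Gibbs posteriors via singular learning theory, arXiv:2604.17219 (2026).

[20] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.

[21] S. Watanabe, Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory, *J. Mach. Learn. Res.* 11 (2010).
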